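# Tight Bounds for Pruning the Cardinality Variables of the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the bounds of the cardinality variables of a global cardinality constraint (*gcc*) can be pruned. Let $n$ be the number of variables, $d$ the number of values and $u\le n$ the largest upper bound on a cardinality. Ignoring subpolynomial factors, we give randomized algorithms that find all minimum cardinalities in $nd+n^2\min\{u,\sqrt d,\sqrt n\}$ steps and all maximum cardinalities in $un(n+d)$ steps. They are combinatorial, in the sense that they avoid fast matrix multiplication. For $d\ge n$, and apart from the time to read the input, we prove both bounds optimal among such algorithms under the Boolean matrix multiplication hypothesis. For $d=u=n$ the two exponents are thus 2.5 and 3. Our main tool computes the maximum flow, truncated at $k$, from every node of an $N$-node directed network to a fixed sink in $kN^{2+o(1)}$ steps.

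## 1 Introduction

A *gcc* limits the number of variables that may take each value. Its propagator has two tasks: removing unsupported values from the variable domains, and tightening the limits themselves, which are the bounds of the *cardinality variables*. The first task reduces to a flow computation and a graph search [18], so it now takes almost linear time [6, 7]. In this paper we ask how far the second task can be sped up.

Katriel and Thiel [13] prune the cardinality variables in nearly linear time when the domains are intervals. For arbitrary domains, Quimper, López-Ortiz, van Beek and Golynski [17] find all minimum cardinalities in $O(n^2d)$ steps and each maximum cardinality in $O(n^{2.66})$ steps. Running a modern flow algorithm once per value takes $(nd^2)^{1+o(1)}$ steps.

Behind the task lies the problem of computing the flow, up to a threshold $k$, between one node of a directed network and every other node. For $N$ nodes and $e$ arcs, the method of Cheung et al. [9] takes $O(k^{\omega-1}e)$ steps if the network is acyclic, where $\omega$ is the exponent of matrix multiplication. Akmal and Jin [2] handle all pairs of an unweighted graph in $\tilde O((kN)^\omega)$ steps. For general networks, Haeupler et al. [12] give an $N^{o(1)}$-approximation in $k^\omega e^{1+o(1)}$ steps, and list one flow per node as the best exact method.

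We solve this flow problem exactly, with high probability, in $kN^{2+o(1)}$ steps, and derive faster pruning algorithms. We then prove matching lower bounds for combinatorial algorithms under the Boolean matrix multiplication (BMM) hypothesis. The table shows the case $d=n$, without subpolynomial factors.

| | all minimum cardinalities | all maximum cardinalities |
|---|---|---|
| Quimper et al. [17] | $n^3$ | $n^{3.66}$ |
| one flow per value | $n^3$ | $n^3$ |
| algorithms of this paper | $n^2\min\{u,\sqrt n\}$ | $n^2u$ |
| lower bounds of this paper | $n^2\min\{u,\sqrt n\}$ | $n^2u$ |

In this setting the $O(n^2d)$ bound of [17] can therefore be improved by a factor $\sqrt n$, and no more when $u$ is unrestricted. The restriction to combinatorial algorithms is needed: we also show that a standard algebraic technique finds the minimum cardinalities in $n^{\omega+o(1)}$ steps when $d=n$. Finally, we give a lower bound for arbitrary algorithms. Under the $k$-Cycle hypothesis, one flow per unfixed cardinality variable is optimal when their number is at most the square root of the input size.

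## 2 Problem Definition

A *gcc* has a set $X$ of $n$ variables, a set $D$ of $d$ values, a domain $dom(x)\subseteq D$ for each variable, and integers $0\le l_v\le u_v\le n$ for each value. We write $u=\max_v u_v$ and call $m=\sum_x|dom(x)|\le nd$ the *size* of the instance. Values that occur in no domain are discarded.

For an assignment $M$ with $M(x)\in dom(x)$, let $\deg_M(v)$ be the number of variables assigned to $v$. The assignment is a *solution* if $l_v\le\deg_M(v)\le u_v$ for all $v$. We assume that a solution exists.

**Definition 1 (Extreme cardinalities).** *The* minimum cardinality $l^*_v$ *and the* maximum cardinality $u^*_v$ *of a value $v$ are the least and the greatest value of $\deg_M(v)$ over all solutions $M$.*

An integral maximum flow in a network with $e$ arcs and integer capacities at most $C$ can be computed deterministically in $e^{1+o(1)}\log^{O(1)}C$ steps [6, 7]. Following [1], we call an algorithm *combinatorial* if it does not use fast matrix multiplication. These flow algorithms qualify, although they use interior point methods.

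The notation $\hat O$ hides a factor $(n+d)^{o(1)}$, or $N^{o(1)}$ in Section 3. *With high probability* means with error at most $n^{-c}$ (respectively $N^{-c}$) for any chosen constant $c$.

We refer to two hypotheses.

**BMM hypothesis.** For no $\varepsilon>0$ does a combinatorial algorithm multiply $h\times h$ Boolean matrices in $O(h^{3-\varepsilon})$ steps. This is equivalent to the same statement for detecting a triangle in an $h$-node graph [19]. Recent progress reaches $h^3/2^{\Omega(\sqrt{\log h})}$ [10].

**$k$-Cycle hypothesis** [5]**.** For every $\varepsilon>0$ there is a constant $\ell$ such that no algorithm detects a cycle of length $\ell$ in a directed graph with $e$ arcs in $O(e^{2-\varepsilon})$ steps.

Both include randomized algorithms. Since other hypotheses of this kind have recently been refuted [3], we state our lower bounds as reductions, which remain valid in any event.

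## 3 Bounded Flows to a Single Sink

Let $G$ be a directed network on $V\cup\{t\}$ with $|V|=N$ and no loops or parallel arcs. The capacities and the threshold $k\ge1$ are integers polynomial in $N$. For $S\subseteq V$, let $c(S)$ be the total capacity of the arcs leaving $S$. This function is submodular:
$$c(S\cap S')+c(S\cup S')\le c(S)+c(S').$$
For $T\subseteq R\subseteq V$, define
$$\rho^R(T)=\min\{c(S): T\subseteq S\subseteq R\}.$$
This is the maximum flow from $T$ to the nodes outside $R$. We write $\rho$ for $\rho^V$.

By submodularity, the sets attaining $\rho^R(b)$ for a node $b$ are closed under intersection. We denote the smallest one by $S^R(b)$. One maximum flow finds it. A subscript names the network when necessary.

**Theorem 1.** *In $\hat O(kN^2)$ steps one can compute, with high probability, a network $H$ on $V\cup\{t\}$ in which every node has at most $k$ outgoing arcs and*
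$$\min\{k,\rho_H(T)\}=\min\{k,\rho_G(T)\}\quad\text{for all }T\subseteq V.$$
*Within the same bound one obtains $\min\{k,\rho_G(v)\}$ for all $v\in V$.*

The second statement follows from the first by running $N$ flows in $H$. Sparse graphs that preserve the connectivity to a root go back to Lovász [14]. What is new here is the running time.

### 3.1 Finishing a Set of Nodes

The algorithm maintains a network $H$, initially $G$, and a set $F$ of *finished* nodes, initially empty. They satisfy the following invariant.

> **(I)** Every node of $F$ has at most $k$ outgoing arcs in $H$. Moreover, $\rho^R_H(T)=\rho^R_G(T)$ whenever $F\subseteq R\subseteq V$ and $T\subseteq R$.

When $R\supseteq F$ we may therefore omit the subscript of $\rho^R$.

**Lemma 1.** *Assume (I). Let $F\subseteq R$ and $b\in R\setminus F$.*

(i) $S^R_H(b)\setminus F=S^R_G(b)\setminus F$.

(ii) *If $a\in S^R_G(b)$, then $\rho^R(a)\le\rho^R(b)$ and $S^R_G(a)\subseteq S^R_G(b)$.*

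*Proof.* (i) In either network, a node $a\in R\setminus F$ other than $b$ lies in $S^R(b)$ if and only if $\rho^{R\setminus\{a\}}(b)>\rho^R(b)$. The invariant applies to both sides of this inequality.

(ii) Write $S_a=S^R_G(a)$ and $S_b=S^R_G(b)$. Since $a\in S_b$, we have $\rho^R(a)\le c_G(S_b)=\rho^R(b)$. Since $c_G(S_a\cup S_b)\ge c_G(S_b)$, submodularity gives $c_G(S_a\cap S_b)\le c_G(S_a)$. As $S_a$ is the smallest minimizer for $a$, it follows that $S_a\subseteq S_b$. □

The next lemma finishes many nodes with a single flow.

**Lemma 2.** *Assume (I) and let $F\subseteq R$. Suppose that $b$ minimizes $\rho^R$ over the nodes of $R\setminus F$ and that $\rho^R(b)<k$. Then, with one maximum flow on the arcs whose tails lie in $R$, we can modify $H$ and add $S^R_H(b)\setminus F$ to $F$ so that (I) still holds.*

*Proof.* Let $S=S^R_H(b)$, $Q=S\setminus F$ and $r=c_H(S)$. Since $b\in Q\subseteq S$, we have $\rho^R(Q)=r$. Decompose a maximum flow from $Q$ to the outside of $R$ into $r$ unit paths, and shorten each path so that only its first node is in $Q$. Every path leaves $S$, so together the paths saturate all arcs leaving $S$.

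We build $H'$ from $H$ in three steps.

1. Delete all arcs with tail in $Q$.
2. For each path, add one unit of capacity from $b$ to the second node of the path.
3. For each $a\in Q\setminus\{b\}$, add an arc $(a,b)$ of capacity $r$.

Each node of $Q$ now has at most $\max\{r,1\}\le k$ outgoing arcs. Let $c$ and $c'$ be the cut functions of $H$ and $H'$.

First, $c'(W)=c(W)$ if $W\cap Q=\emptyset$ or $S\subseteq W$. The former case is clear. In the latter, the arcs of $H$ from $Q$ to the outside of $W$ leave $S$, so they are saturated, and they occur only as first arcs of paths. Their capacity is thus the number of paths whose second node is outside $W$. This is also the capacity of the new arcs leaving $W$.

Second, if $W$ meets $Q$, then $c(W\cap S)\ge r$ and $c'(W\cap S)\ge r$. The first inequality holds by the choice of $b$. The second holds because in $H'$ every node of $Q$ can send $r$ units through $b$ and along the paths to the outside of $R$. Since $c(S)=c'(S)=r$, submodularity gives
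$$c(W\cup S)\le c(W)\quad\text{and}\quad c'(W\cup S)\le c'(W).$$

Now let $R'\supseteq F\cup Q$ and $T\subseteq R'$. Then $S\subseteq R'$. In both networks, the minimum defining $\rho^{R'}(T)$ is therefore attained by a set that avoids $Q$ or contains $S$. On these sets $c$ and $c'$ agree. □

### 3.2 Finding Many Small Cuts

A finished node contributes at most $k$ arcs to a flow computation, while an unfinished node may contribute $N$. We therefore look for cuts that enclose few unfinished nodes. The following lemma adapts Quanrud's shrink-wrapping technique [16] by placing its penalty only on unfinished nodes.

**Lemma 3.** *Assume (I). Let $F\subseteq R$, $U=R\setminus F$, $B\subseteq U$, and let $q\le 2N$ be a positive integer. In $\hat O(N|U|+kNq|B|)$ steps we can compute a possibly empty set $W(b)\subseteq R$ for each $b\in B$ such that*

(i) $c_H(W(b))<k$;

(ii) *if $\rho^R(b)<k$ and $|S^R_H(b)\cap U|\le q$, then $W(b)=S^R_H(b)$.*

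*Proof.* For $A\subseteq B$, let $W(A)$ be the smallest minimizer over $S\subseteq R$ of the submodular function
$$f_A(S)=c_H(S)+\frac{|S\cap U|}{q+1}-k|S\cap A|.$$
Set $W(b)=W(\{b\})$. Since $f_{\{b\}}(\emptyset)=0$, the set $W(b)$ is empty or has a negative value. This gives (i).

For (ii), let $S=S^R_H(b)$ and $r=\rho^R(b)$. Then $f_{\{b\}}(S)<r+1-k\le0$. A set that avoids $b$ has value at least $0$. A set that contains $b$ and has capacity above $r$ has value at least $r+1-k$. Every other set has capacity $r$ and contains $S$, so its value is at least that of $S$. Hence $W(b)=S$.

The computation uses two facts. First, $f_A(W(A))\le 0$ implies
$$|W(A)\cap U|\le k(q+1)|A|.\tag{1}$$
Second, $A'\subseteq A$ implies $W(A')\subseteq W(A)$. To see this, write $W=W(A)$ and $W'=W(A')$. Submodularity and $|(W'\setminus W)\cap A|\ge|(W'\setminus W)\cap A'|$ give
$$f_{A'}(W\cap W')+f_A(W\cup W')\le f_{A'}(W')+f_A(W).$$
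As $f_A(W\cup W')\ge f_A(W)$, the set $W\cap W'$ minimizes $f_{A'}$, and so $W'\subseteq W$.

Given any set $Y$ with $W(A)\subseteq Y\subseteq R$, one minimum cut finds $W(A)$. We merge the nodes outside $Y$ into $t$, join a source to each node of $A\cap Y$ with capacity $k$, and join each node of $U\cap Y$ to $t$ with capacity $1/(q+1)$. Scaling by $q+1$ makes the capacities integral. This network has $O(kN+N|Y\cap U|)$ arcs.

We compute $W(B)$ with $Y=R$. We then halve $B$ recursively, using $Y=W(A)$ for the two halves of a set $A$. By (1), the networks on each of the $O(\log N)$ levels below the root have $O(kNq|B|)$ arcs in total. □

### 3.3 Finishing All Nodes of Small Connectivity

Let $\lambda=\lceil\log_2N\rceil+1$ and let $\gamma$ be a large integer constant. Algorithm 1 receives a set $U_0$ of unfinished nodes and finishes only nodes of this set. The set $R=F\cup U_0$ thus stays fixed during the call. The symbol $U$ always denotes the current set $R\setminus F$, and the call returns as soon as $U$ is empty. All samples are uniform and independent.

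```
Sparsify(U0)
 1  R ← F ∪ U0;  s ← |U0|
 2  repeat λ times                                    (a pass)
 3      for q = 2^⌈log₂ s⌉, ..., 4, 2, 1              (a round)
 4          B ← a sample of ⌈γλ²s/q⌉ nodes of U
 5          compute W(b) for all b ∈ B by Lemma 3
 6          for b ∈ B
 7              if |W(b) ∩ U| ≤ s/2 then Sparsify(W(b) ∩ U)
 8  if |U| > 3s/4 then
 9      sample γλ nodes of U; let b be one with the least ρ^R(b)
10      if ρ^R(b) ≥ k then return
11      apply Lemma 2 to b
12  Sparsify(U)
```

**Algorithm 1:** Finishes every node $b\in U_0$ with $\rho^R(b)<k$.

Within a call, we say that $b\in U_0$ is *low* if $\rho^R(b)<k$. Let $P(b)=S^R_G(b)\cap U_0$. A low node is *light* if $|P(b)|\le s/2$. These notions do not change during the call. By Lemma 1, we have $S^R_H(b)\cap U=P(b)\cap U$ whenever $b\in U$, and if $b$ is light then so is every node of $P(b)$.

At the start of the round with parameter $q$, let $A_q$ be the set of light nodes $b\in U$ with $|P(b)\cap U|\le q$. A node $a\in U$ is *popular* if $a\in P(b)$ for at least $q/(4\lambda)$ nodes $b\in A_q$. We define when a sample is *good*.

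- The sample in line 4 is good if every popular node lies in $P(b)$ for some $b\in B\cap A_q$.
- The sample in line 9 is good if it contains a minimizer of $\rho^R$ over $U$, or if there are at most $s/4$ such minimizers.

One draw in line 4 covers a given popular node with probability at least $q/(4\lambda s)$. Hence, whatever has happened before, a sample of either kind fails to be good with probability at most $N\exp(-\gamma\lambda/4)$.

**Lemma 4.** *As long as all samples are good, Algorithm 1 maintains (I), and each call finishes all its low nodes. The calls that it makes directly have pairwise disjoint arguments of size at most $3s/4$.*

*Proof.* We use induction on $s$. The case $s=0$ is trivial.

*A call in line 7 finishes its whole argument.* Let $F_1$ be the finished set at the time $W(b)$ was computed, and let $R_1=F_1\cup W(b)$. By Lemma 3(i) and the invariant at that time, $\rho_G^{R_1}(a)<k$ for all $a\in W(b)$. The recursive call works with the set $R'=F\cup W(b)\supseteq R_1$, so $\rho_G^{R'}(a)\le\rho_G^{R_1}(a)<k$. All nodes of its argument are therefore low for that call, and it finishes them by induction. This also shows that the arguments of the direct calls are disjoint.

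*Lines 2–7 finish all light nodes.* Let $L$ be the set of unfinished light nodes at the start of a pass, and consider a round of that pass. If $b\in B\cap A_q$, then Lemma 3(ii) gives $W(b)\cap U=P(b)\cap U$. This set has size at most $s/2$, so line 7 finishes it. Thus no popular node remains unfinished after the round. Since $P(b)\cap U\subseteq L$ for $b\in A_q$, at the end of the round we have
$$\sum_{b\in A_q}|P(b)\cap U|\le \frac{q|L|}{4\lambda}.$$
At most $|L|/(2\lambda)$ nodes $b\in A_q$ then have $|P(b)\cap U|>q/2$. The others are finished or belong to $A_{q/2}$. For $q=1$ they are finished, because $b\in P(b)$.

In the first round $A_q=L$, and a pass has at most $\lambda$ rounds. The pass therefore leaves at most $|L|/2$ light nodes unfinished. After $\lambda$ passes none is left.

*Lines 8–12 finish the other low nodes.* Suppose that $|U|>3s/4$ in line 8. If $U$ has no low node, line 10 correctly returns. Otherwise, let $b^*$ minimize $\rho^R$ over $U$. It is low but not light, so $|P(b^*)|>s/2$ and hence $|P(b^*)\cap U|>s/4$. By Lemma 1(ii), all these nodes are minimizers too. The node $b$ chosen in line 9 is thus a minimizer, and Lemma 2 applies. Afterwards all of $P(b)$ is finished, and since $b$ is not light, $|U|<s/2$.

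Line 12 is therefore reached only with $|U|\le3s/4$. That call has the same set $R$, so by induction it finishes the remaining low nodes. □

*Proof of Theorem 1.* We run Sparsify$(V)$. While the samples are good, Lemma 4 shows that the recursion has depth $O(\log N)$ and that the arguments at each depth have total size at most $N$.

Excluding recursion, a call performs at most $\lambda^2$ rounds. Each costs $\hat O(kNs)$ by Lemma 3, since $q|B|=O(\lambda^2s)$. Lines 9–11 run $O(\lambda)$ flows on $O(kN+Ns)$ arcs. The total is $\hat O(kN^2)$.

Only polynomially many samples are drawn up to the first one that is not good. For large $\gamma$, a union bound shows that all are good with high probability. We stop the algorithm if it exceeds its time bound.

At the end, every unfinished node $v$ has $\rho_H(v)\ge k$. We replace the outgoing arcs of each such node by one arc $(v,t)$ of capacity $k$. A set containing such a node has capacity at least $k$ both before and after the change, and other sets are unaffected. With (I), this proves the theorem. □

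## 4 Computing the Extreme Cardinalities

### 4.1 Reduction to Flows

We find a solution $M$ by a flow computation [18] in $\hat O(m)$ steps, and write $\deg$ for $\deg_M$. A value is *used* if $\deg(v)>0$, so at most $n$ values are used.

The residual graph has arcs $(M(x),x)$ and $(x,w)$ of capacity one, for $x\in X$ and $w\in dom(x)\setminus\{M(x)\}$. We derive two networks from it.

- $G^-$ is the residual graph together with an arc $(w,t)$ of capacity $\sigma^-_w=u_w-\deg(w)$ for each value $w$.
- $G^+$ is the reversed residual graph together with an arc $(w,t)$ of capacity $\sigma^+_w=\deg(w)-l_w$ for each value $w$.

Let $\varphi^\pm_v$ be the maximum flow from $v$ to $t$ in $G^\pm$ without the arc $(v,t)$. The next lemma restates the approach of [17].

**Lemma 5.** $l^*_v=\max\{l_v,\deg(v)-\varphi^-_v\}$ *and* $u^*_v=\min\{u_v,\deg(v)+\varphi^+_v\}$.

*Proof.* Take $j$ simple unit paths of a flow from $v$ in $G^-$ that avoids $(v,t)$. Each variable lies on at most one of them. Reassign each such variable to the value that follows it on its path. Then $v$ loses $j$ variables and every other value $w$ gains between $0$ and $\sigma^-_w$. The result is a solution if $\deg(v)-j\ge l_v$. In $G^+$ we reassign each variable to the value that precedes it. Then $v$ gains $j$ variables and every other value $w$ loses between $0$ and $\sigma^+_w$.

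Conversely, let $M'$ be a solution. For each $x$ with $M'(x)\ne M(x)$, send one unit along $M(x),x,M'(x)$. This flow decomposes into cycles and into paths from values that lose variables to values that gain them. If $v$ loses $j$ variables, the paths starting at $v$ show that $\varphi^-_v\ge j$. If $v$ gains $j$, the reversals of the paths ending at $v$ show that $\varphi^+_v\ge j$. □

To compute $\min\{k,\varphi^\pm_v\}$, we first lower every $\sigma^\pm_w$ to at most $k$, which does not change this quantity. The arc $(v,t)$ leaves every set that contains $v$, so in the resulting network
$$\min\{k,\varphi^\pm_v\}=\min\bigl\{k,\ \min\{2k,\rho(v)\}-\sigma^\pm_v\bigr\}.\tag{2}$$
It thus suffices to apply Theorem 1 with threshold $2k$.

When $d$ is much larger than $n$, we also need to discard values. A *matching into* $D'\subseteq D$ assigns some of the variables to values of $D'$ in their domains, using each value $w$ at most $u_w$ times.

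**Lemma 6.** *Let $M'$ be a maximum matching into $D'$. Any set of variables that can be matched into $D'$ can be matched so that each $w\in D'$ is used at most $\deg_{M'}(w)$ times.*

*Proof.* Replace each value $w$ by $u_w$ copies. The Mendelsohn–Dulmage theorem [15] states that if one matching of a bipartite graph covers a set of left nodes and another covers a set of right nodes, then a single matching covers both sets. Some matching therefore covers the given variables and all copies covered by $M'$. It covers no other copy, since $M'$ is maximum. □

### 4.2 Minimum Cardinalities

**Theorem 2.** *All $l^*_v$ can be computed combinatorially, with high probability, in*
$$\hat O\bigl(m+n^2\min\{u,\sqrt{m/n},\sqrt n\}\bigr)$$
*steps. Here $m/n\le d$.*

*Proof.* An unused value has $l^*_v=0$, and its only outgoing arc in $G^-$ leads to $t$. In an integral flow from a used value, the arcs entering unused values form a matching. By Lemma 6, we may compute a maximum matching into the unused values and delete those that it does not touch, without changing $\varphi^-_v$ for any used $v$. The remaining network has at most $3n$ nodes besides $t$, and $O(m')$ arcs, where $m'=\min\{m,n^2\}$.

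Let $k=\min\{u,\lceil\sqrt{m'/n}\,\rceil\}$. Since $\varphi^-_v\le\deg(v)$, Theorem 1 and (2) give $\varphi^-_v$ for all values with $\deg(v)\le k$ in $\hat O(kn^2)$ steps. If $k=u$, no value remains. Otherwise at most $n/k$ values remain, because the degrees sum to $n$. We run one flow for each, with the original capacities $\sigma^-_w$. This costs $\hat O(nm'/k)=\hat O(kn^2)$. □

### 4.3 Maximum Cardinalities

**Theorem 3.** *All $u^*_v$ can be computed combinatorially, with high probability, in $\hat O(un(n+d))$ steps.*

*Proof.* By Lemma 5 it suffices to know $\min\{u,\varphi^+_v\}$. Note that $\sigma^+_w\le u$ for all $w$. No arc of $G^+$ enters an unused value, so we delete these values and keep at most $2n$ nodes besides $t$. Theorem 1 with threshold $2u$ gives a network $H$ with $O(un)$ arcs in $\hat O(un^2)$ steps. Equation (2) then handles the used values.

For an unused value $v$, let $X_v=\{x: v\in dom(x)\}$. By the max-flow min-cut theorem,
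$$\varphi^+_v=\min_{T\subseteq X_v}\bigl(|X_v\setminus T|+\rho(T)\bigr).$$
Replacing $\rho$ by $\rho_H$ does not change this expression truncated at $u$. We therefore attach $v$ to $H$ by unit arcs to $X_v$ and run one flow, in $\hat O(un)$ steps per value. □

### 4.4 Using Fast Matrix Multiplication

Give each edge of a bipartite graph with $O(n)$ nodes a random entry from a prime field of sufficiently large polynomial size. With high probability, the rank of the resulting matrix is the size of a maximum matching (see [8, 11]). This standard technique goes below the exponent 2.5.

**Lemma 7.** *With fast matrix multiplication, all $l^*_v$ can be computed with high probability in $\hat O(m+n^\omega)$ steps.*

*Proof.* Let $\nu_v$ be the size of a maximum matching into $D\setminus\{v\}$. Augmenting from $M$ with the variables of $v$ unassigned shows that $\nu_v=n-\deg(v)+\varphi^-_v$. It thus suffices to find $\nu_v$ for each used value.

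For each power of two $k<2n$, we treat the set $Q$ of values with $k/2<\deg(v)\le k$. It has at most $2n/k$ members. Make $\min\{u_w,2k\}$ copies of each $w\in Q$, which is enough because $\varphi^-_v\le k$ for $v\in Q$. By Lemma 6, at most $n$ copies in total suffice for the values outside $Q$.

Form the random $n\times O(n)$ matrix $A$ of variables against copies. In $\hat O(n^\omega)$ steps, compute a matrix $K$ whose columns are a basis of its kernel. Let $C_v$ be the set of copies of $v$, and let $K_v$ consist of the corresponding rows of $K$. Deleting the columns $C_v$ from $A$ lowers the dimension of the kernel by $\operatorname{rank}K_v$. Hence
$$\nu_v=\operatorname{rank}A-|C_v|+\operatorname{rank}K_v.$$
Each of these ranks costs $\hat O(nk^{\omega-1})$, for a total of $\hat O(n^\omega)$. □

## 5 Hardness of Pruning

### 5.1 Encoding Reachability

Let $\Gamma$ be a directed graph with sets of nodes $A_1,\dots,A_p$ and $Z_1,\dots,Z_{p'}$. We write $j\leadsto i$ if some path, possibly of length zero, leads from $A_j$ to $Z_i$. Let $N[a]$ consist of the node $a$ and its out-neighbours.

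We give two constructions. In both, each node $a$ is a value with bounds $[1,1]$ and has a variable $x_a$. Both use direct edges to occupy the routes that a query should ignore, an idea taken from the 4-Clique reduction of Abboud et al. [1].

The first construction assumes $p'=p$. It adds values $w_1,\dots,w_p$ with bounds $[0,1]$, values $v_1,\dots,v_p$ with bounds $[0,p]$, and $p^2$ variables $y_{ij}$. The domains are
$$dom(x_a)=N[a]\cup\{w_i: a\in Z_i\},$$
$$dom(y_{ii})=\{v_i\}\cup A_i,\qquad dom(y_{ij})=\{v_i,w_j\}\ \text{ for } j\ne i.$$
Setting $x_a=a$ and $y_{ij}=v_i$ gives a solution.

**Lemma 8.** *In the first construction, $l^*_{v_i}=0$ if and only if $i\leadsto i$.*

*Proof.* $\Longleftarrow$ Let $a_0,\dots,a_r$ be a simple path from $A_i$ to $Z_i$. Starting from the solution above, move $y_{ii}$ to $a_0$, each $x_{a_g}$ with $g<r$ to $a_{g+1}$, and $x_{a_r}$ to $w_i$. Move $y_{ij}$ to $w_j$ for all $j\ne i$. This solution does not use $v_i$.

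$\Longrightarrow$ Suppose that the set $Y$ of nodes reachable from $A_i$ avoids $Z_i$. The $|Y|+p$ variables $x_a$ ($a\in Y$) and $y_{i1},\dots,y_{ip}$ have their domains within $Y\cup\{w_j:j\ne i\}\cup\{v_i\}$. Apart from $v_i$, these values accept only $|Y|+p-1$ variables. Every solution therefore uses $v_i$. □

*Example 1.* Let $\Gamma$ be the single arc $(a,b)$, with $A_1=Z_2=\{a\}$ and $A_2=Z_1=\{b\}$. We can empty $v_1$ by setting $y_{11}=a$, $x_a=b$, $x_b=w_1$ and $y_{12}=w_2$. Emptying $v_2$ would force $y_{22}=b$ and $y_{21}=w_1$, leaving no value for $x_b$.

The second construction also receives sets $J_1,\dots,J_{p'}\subseteq\{1,\dots,p\}$. It adds values $w,v_1,\dots,v_{p'}$ with bounds $[0,p]$ and variables $z_1,\dots,z_p$. The domains are
$$dom(x_a)=N[a]\cup\{v_i:a\in Z_i\},\qquad dom(z_j)=\{w\}\cup A_j\cup\{v_i: j\notin J_i\}.$$
Setting $x_a=a$ and $z_j=w$ gives a solution.

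**Lemma 9.** *In the second construction, $u^*_{v_i}>p-|J_i|$ if and only if $j\leadsto i$ for some $j\in J_i$.*

*Proof.* $\Longleftarrow$ Move $z_j$ to the first node of a simple path from $A_j$ to $Z_i$, shift the variables along the path, and move the last one to $v_i$. Also move to $v_i$ all $z_{j'}$ with $j'\notin J_i$. This solution assigns $p-|J_i|+1\le p$ variables to $v_i$.

$\Longrightarrow$ Let $Y$ be the set of nodes that reach $Z_i$, and suppose that it avoids $A_j$ for all $j\in J_i$. Only the variables $x_a$ with $a\in Y$ and $z_j$ with $j\notin J_i$ can take a value in $Y\cup\{v_i\}$. The values of $Y$ need $|Y|$ of them, which leaves at most $p-|J_i|$ for $v_i$. □

In the first construction each query owns $p$ variables, whereas in the second all queries share the same $p$ variables. This is why $p$ can grow to order $\sqrt n$ in one case and to order $n$ in the other.

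### 5.2 Dense Instances

For constants $\delta>0$ and $0<\mu\le1$, let $\mathcal I(n,\delta,\mu)$ be the class of instances with at most $n$ variables, at most $n^\delta$ values and $u\le n^\mu$.

**Theorem 4.** *Let $\varepsilon>0$. Suppose that an algorithm, possibly randomized, does one of the following on $\mathcal I(n,\delta,\mu)$:*

(a) *it computes all $l^*_v$ in $O(n^{2+\min\{\mu,1/2\}-\varepsilon})$ steps, where $\delta\ge1$;*

(b) *it computes all $u^*_v$ in $O(n^{\mu+\delta+\min\{1,\delta\}-\varepsilon})$ steps.*

*Then a triangle in an $h$-node graph can be detected in $O(h^{3-\varepsilon'})$ steps for some $\varepsilon'>0$. The reduction is combinatorial.*

*Proof.* Let $n=\lceil h^{1/\max\{1,\delta\}}\rceil$ and $\beta_i=\lfloor n^{\alpha_i}/8\rfloor$, where
$$(\alpha_1,\alpha_2,\alpha_3)=\begin{cases}(1,\ 1,\ \min\{\mu,1/2\})&\text{in case (a)},\\ (\min\{1,\delta\},\ \mu,\ \delta)&\text{in case (b)}.\end{cases}$$
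For large $h$ we have $1\le\beta_i\le h$. Take three copies of the node set and split the $i$-th copy into $O(h/\beta_i)$ blocks of size at most $\beta_i$. For each triple of blocks $V_1,V_2,V_3$, one from each copy, we test for a triangle with one node in each block.

In case (a), $\Gamma$ has node set $V_1\cup V_2$ and an arc from $V_1$ to $V_2$ for each edge between them. For $i\in V_3$, let $A_i$ and $Z_i$ be the neighbours of $i$ in $V_1$ and in $V_2$, respectively. By Lemma 8, node $i$ lies on such a triangle exactly when $l^*_{v_i}=0$. The instance has $|V_1|+|V_2|+|V_3|^2$ variables, $|V_1|+|V_2|+2|V_3|$ values, and $u=|V_3|$.

In case (b), $\Gamma$ has node set $V_1$ and no arcs. For $j\in V_2$, let $A_j$ be its neighbours in $V_1$. For $i\in V_3$, let $Z_i$ and $J_i$ be its neighbours in $V_1$ and in $V_2$, respectively. By Lemma 9, node $i$ lies on such a triangle exactly when $u^*_{v_i}>|V_2|-|J_i|$. The instance has $|V_1|+|V_2|$ variables, at most $|V_1|+|V_3|+1$ values, and $u=|V_2|$.

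In both cases the instance belongs to $\mathcal I(n,\delta,\mu)$. It is built in $O(\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3)$ steps and solved in $O(\beta_1\beta_2\beta_3/n^\varepsilon)$ steps. There are $O(h^3/(\beta_1\beta_2\beta_3))$ triples, so the total is $O(h^3/n^{\min\{\varepsilon,\alpha_1,\alpha_2,\alpha_3\}})$. A randomized algorithm is repeated $O(\log h)$ times on each instance. □

Under the BMM hypothesis, this has three consequences for combinatorial algorithms.

1. For $\delta\ge1$, the term $n^2\min\{u,\sqrt n\}$ in Theorem 2 and the bound $und$ in Theorem 3 have optimal exponents.
2. For $\delta\le1$ and $\mu=1$, the bound $\hat O(nd^2)$, given by one flow per value, has the optimal exponent for the maximum cardinalities.
3. For $k=N^\mu$, the values $\min\{k,\rho(v)\}$ of Theorem 1 cannot all be computed in $O(kN^{2-\varepsilon})$ steps. Applying such an algorithm to $G^+$ and using (2) would give case (b) with $\delta=1$.

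### 5.3 Sparse Instances

We say that a value is *unfixed* if $l_v<u_v$. Only these values need pruning, so Lemma 5 handles $p\ge1$ unfixed values in $\hat O(pm)$ steps. The last reduction addresses this bound and places no restriction on the algorithm.

**Theorem 5.** *Let $0<\pi\le1/2$ and $\varepsilon>0$. Suppose that all $l^*_v$, or all $u^*_v$, can be computed in $O(m^{1+\pi-\varepsilon})$ steps on instances of size at most $m$ with at most $m^\pi$ unfixed values. Then the $k$-Cycle hypothesis is false.*

*Proof.* Fix $\ell\ge3$ and a directed graph with $e$ arcs and no isolated nodes. As in colour-coding [4], colour the nodes at random with $0,\dots,\ell-1$. A given cycle of length $\ell$ receives the colours in cyclic order with probability at least $\ell^{-\ell}$.

Let $\Gamma$ consist of the nodes of nonzero colour and the arcs from colour $g$ to colour $g+1$, for $1\le g<\ell-1$. For a node $i$ of colour $0$, let $A_i$ be its out-neighbours of colour $1$ and $Z_i$ its in-neighbours of colour $\ell-1$. Then $i\leadsto i$ exactly when $i$ lies on a cycle of length $\ell$ coloured in order.

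Split the nodes of colour $0$ into $O(e^{1-\pi})$ groups of at most $p=\lfloor e^\pi/2\rfloor$ nodes. Test each group by Lemma 8, or by Lemma 9 with $J_i=\{i\}$. Each instance has size $O(e+p^2)=O(e)$ and at most $2p\le e^\pi$ unfixed values. With repetitions to reduce the error, the total time is $O(e^{2-\min\{\varepsilon,\pi\}}\log e)$. The exponent does not depend on $\ell$. □

## 6 Conclusions

We gave faster randomized algorithms for pruning the cardinality variables of the *gcc*. For $d\ge n$ they are optimal among combinatorial algorithms under the BMM hypothesis, up to subpolynomial factors and the time to read the input. In this setting, raising the lower bounds is strictly easier than reducing the upper bounds once $u$ is polynomially larger than $\sqrt n$. Under the $k$-Cycle hypothesis, neither task can be done in $O(m^{1.5-\varepsilon})$ steps by any algorithm, although domain consistency on the ordinary variables takes $m^{1+o(1)}$ steps.

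Two questions remain open. Our bounds for the minimum cardinalities do not match when $d$ is polynomially smaller than $n$, and the exact exponents are unknown when fast matrix multiplication is allowed.

## References

1. A. Abboud, L. Georgiadis, G. F. Italiano, R. Krauthgamer, N. Parotsidis, O. Trabelsi, P. Uznański, and D. Wolleb-Graf. Faster algorithms for all-pairs bounded min-cuts. In *ICALP-2019*. arXiv:1807.05803.
2. S. Akmal and C. Jin. An efficient algorithm for all-pairs bounded edge connectivity. In *ICALP-2023*.
3. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
4. N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.
5. B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *ICALP-2019*.
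6. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS-2023*.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS-2022*.
8. J. Cheriyan. Randomized $\tilde O(M(|V|))$ algorithms for problems in matching theory. *SIAM Journal on Computing*, 26, 1997.
9. H. Y. Cheung, L. C. Lau, and K. M. Leung. Graph connectivities, network coding, and expander graphs. *SIAM Journal on Computing*, 42, 2013.
10. P. Cui, Y. Liu, and D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.
11. J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.
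12. B. Haeupler, Y. Jiang, and T. Saranurak. DAG projections: reducing distance and flow problems to DAGs. arXiv:2604.04752, 2026.
13. I. Katriel and S. Thiel. Complete bound consistency for the global cardinality constraint. *Constraints*, 10, 2005.
14. L. Lovász. Connectivity in digraphs. *Journal of Combinatorial Theory, Series B*, 15, 1973.
15. N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.
16. K. Quanrud. Approximating directed connectivity in almost-linear time. arXiv:2512.00176, 2025.
17. C.-G. Quimper, A. López-Ortiz, P. van Beek, and A. Golynski. Improved algorithms for the global cardinality constraint. In *CP-2004*, pages 542–556.
18. J.-C. Régin. Generalized arc consistency for global cardinality constraint. In *AAAI-1996*, pages 209–215.
19. V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65, 2018.
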